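# Skewness limits scalar score adjustment for the realized prediction error of a logistic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Lee (2026) estimate the realized Brier and log losses of an unpenalized logistic fit by adding one common multiple of the residuals to the fitted scores. They ask whether their root-$n$ inference extends to a growing number of independent non-Gaussian predictors with nonzero coefficients. We answer this question for correctly specified models with bounded signal and independent sub-Gaussian coordinates. The dimension is proportional to the sample size and lies below an explicit bound, which is the existence threshold in the Gaussian case. The scaled error remains asymptotically normal and their covariance estimator remains consistent, but the mean is shifted by an explicit third-moment term. Their intervals are therefore valid when $o(p)$ of the $p$ coefficients are nonzero, and this order cannot be improved. For almost every parameter value in the existence region, rare binary predictors with any fixed positive fraction of equal effects make the limiting coverage arbitrarily small. In these examples, even an oracle cannot choose one common multiplier that removes the shift from both losses. Observation-specific multipliers restore nominal coverage.

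**Keywords.** Approximate leave-one-out; Leverage; Logistic regression; Prediction error; Skewness; Universality.

## 1 Introduction

Without a validation sample, the loss that a fitted logistic model will incur on new patients must be inferred from its training data. Park and Lee (2026), abbreviated PL below, do this from the responses and fitted scores alone. Their Algorithm 1 adds a common multiple of the residual to each score, and a rank-one covariance correction then gives confidence intervals when $p/n$ has a positive limit. Their Theorem 5 allows independent non-Gaussian predictors, provided that all but a fixed number have coefficient zero. Their discussion proposes removing this restriction.

However, the excluded case is a common one. A risk score may combine many binary indicators, each uncommon and each with a small positive effect. First-order universality (Montanari and Saeed, 2022) suggests that such predictors behave like Gaussian ones. It does not settle coverage, because the intervals have width of order $n^{-1/2}$.

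In this article, we show that Gaussian behavior fails at exactly this order. Skewness makes the leverage of a patient weakly correlated with that patient's true risk, and a common multiplier ignores the correlation.

Earlier comparisons of common and observation-specific multipliers give upper bounds. The latter multipliers define approximate leave-one-out (ALO) estimation (Rahnama Rad and Maleki, 2020). Xu et al. (2021) showed that they concentrate around one scalar in penalized linear regression. For Gaussian predictors and strongly convex penalties, Bellec (2025) bounded the difference between scalar-adjusted and leave-one-out estimates by $O(n^{-1/2})$. Bounds of this kind do not determine whether a term of that order is present.

We obtain three results for correctly specified, unpenalized models under conditions (A1)–(A3) below. First, we find the limiting distribution of the PL estimator for arbitrary coefficient vectors of bounded norm (Theorem 1). Its mean is proportional to the inner product of the coefficients and the third moments. This gives a necessary and sufficient condition for nominal marginal coverage, which holds whenever $o(p)$ coefficients are nonzero.

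The proof needs a central limit theorem for leave-one-out losses. Zou, Rahnama Rad and Maleki (2026) determine the orders of the bias and variance of cross-validation for strongly convex fits. Pintelas (2026) computes its variance in linear models and proves normality for ridge regression with Gaussian data and smooth images of such data. These results do not give the limit for an unpenalized logistic fit with discrete predictors, so we prove it directly.

Second, for signals spread over many small coefficients, we express the shift through the Gaussian state equations and prove that its coefficient is nonzero almost everywhere in the existence region (Theorem 2). Independent Bernoulli predictors then give limiting coverage arbitrarily close to zero (Corollary 2). The counterexample in Proposition S6 of PL is a scale mixture with dependent coordinates, where consistency already fails. In our example, the coordinates are independent, and both the estimator and its standard error are consistent.

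Third, in the same dense models, we find the limiting distribution of the smallest error that any common multiplier can achieve for the two losses together (Theorem 3).

Section 2 defines the model and procedures. Section 3 gives the general limit, Section 4 gives the counterexample and lower bound, and Section 5 discusses their scope. The appendices contain all proofs.

## 2 Model

### 2.1 Predictors and realized losses

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^p\times\{0,1\}$, where $X$ is an invertible affine image of a vector $(U,\xi)$. Unpenalized fitted scores do not depend on this affine map, so we work with $x=(1,U^\top,\xi^\top)^\top$. Write $s(v)=(1+e^{-v})^{-1}$, $D=2Y-1$ and $\kappa_n=p/n$. Let $G\sim N(0,1)$ be independent of everything else. For fixed $K<\infty$ and $\delta>0$, we assume the following.

**(A1)** The vector $U\in\mathbb R^{k_0}$ has a fixed sub-Gaussian distribution with mean zero and identity covariance, and $k_0=0$ is allowed. The coordinates $\xi_k$ are independent of each other and of $U$. They have mean zero, variance one and $\mathbb E\exp(\xi_k^2/K^2)\le2$. Their distributions may depend on $k$ and $n$.

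**(A2)** $\pi:=\mathbb P(Y=1\mid x)=s(x^\top u_*)$, where $\|u_*\|\le K$.

**(A3)** $\delta\le\kappa_n\le h_n-\delta$, where $h_n=\inf_{v\in\mathbb R^{p+1}}\mathbb E(Dx^\top v-G)_+^2\le1/2$.

Let $\beta$ be the block of $u_*$ that multiplies $\xi$. Theorem 5 of PL covers the cases where $\xi$ is Gaussian or $\beta=0$. In both, conditional Jensen's inequality reduces $h_n$ to their threshold. We allow every $\beta$ and define

$$
\Lambda_n=\frac1{\sqrt p}\sum_k\mu_k\beta_k,\qquad \mu_k=\mathbb E\xi_k^3 .
$$

The Brier and log losses are $\ell_B(y,v)=\{s(v)-y\}^2$ and $\ell_R(y,v)=\log(1+e^v)-yv$. We put $\ell=(\ell_B,\ell_R)^\top$, and a prime on a function of $(y,v)$ denotes its derivative in $v$. For the maximum likelihood estimator $\widehat u$ and $F\in\{B,R\}$, the realized loss is $F_{\rm ext}=\mathbb E_0\ell_F(Y,x^\top\widehat u)$. Here $\mathbb E_0$ integrates over a new observation with the training data fixed.

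### 2.2 Single-fit procedures

Let $P_n$ denote an average over $i$, and put $\eta_i=x_i^\top\widehat u$, $q_i=s(\eta_i)-Y_i$ and $d_i=s'(\eta_i)$. A common multiplier $l\in\mathbb R$ gives the estimate

$$
\widehat F(l)=P_n\ell_F(Y_i,\eta_i+lq_i).
$$

The PL estimator is $\widehat F=\widehat F(\widehat\lambda)$, where $\widehat\lambda>0$ solves $P_n\{\widehat\lambda d_i/(1+\widehat\lambda d_i)\}=\kappa_n$. Their covariance estimator is

$$
\widehat\Sigma=\operatorname{Cov}_n\{\ell(Y_i,\eta_i+\widehat\lambda q_i)\}
+\frac{\widehat\lambda\,\widehat a\widehat a^\top}{P_n\{d_i/(1+\widehat\lambda d_i)^2\}},
\qquad \widehat a=P_nq_i\ell'(Y_i,\eta_i+\widehat\lambda q_i).
$$

Their interval is $I_F=[\widehat F\pm z(\widehat\Sigma_{FF}/n)^{1/2}]$, where $z=\Phi^{-1}(1-\alpha/2)$ and $\Phi$ is the standard normal distribution function. The ALO estimator is

$$
\widetilde F=P_n\ell_F(Y_i,\eta_i+\nu_iq_i),\qquad
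\nu_i=x_i^\top\Big(\sum_{j\ne i}d_jx_jx_j^\top\Big)^{-1}x_i .
$$

Undefined statistics may be assigned any value.

## 3 Limit of the scalar adjustment under arbitrary coefficients

For $l\ge0$, let $T_l(y,v)$ solve $T+l\{s(T)-y\}=v$, and let $q_l(y,v)=s\{T_l(y,v)\}-y$. Given a vector $\bar u$ and scalars $r,\lambda>0$, define the following functions of $(y,v)$:

$$
T=T_\lambda,\quad q=q_\lambda,\quad d=s'(T),\quad
\omega=\frac d{1+\lambda d}=q',\quad \psi=\frac d{(1+\lambda d)^2}.
$$

Inside population expectations, we evaluate these functions and the losses at $(Y,V)$, where $V=x^\top\bar u+rG$. Put $a=(a_B,a_R)^\top=\mathbb E(q\ell')$, $J=\mathbb E\psi$ and $g_F=q\ell_F'-a_F\psi/J$. The covariance and shift coefficient are

$$
\Sigma_n=\operatorname{Cov}(\ell)+\frac{\lambda aa^\top}J,\qquad
m_{F,n}=-\frac\lambda{\sqrt{\kappa_n}}
\left[\mathbb E\{(Y-\pi)g_F\}-\frac{\mathbb E\{(Y-\pi)q\}}{\mathbb E\omega}\,\mathbb Eg_F'\right].
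\tag{1}
$$

**Theorem 1.** *Assume (A1)–(A3). The fit exists uniquely with probability tending to one. There are bounded deterministic $\bar u_n,r_n,\lambda_n$, with $r_n$ and $\lambda_n$ eventually bounded away from zero, such that*

$$
v_n^\top(\widehat u-\bar u_n)\xrightarrow{P}0,\qquad
\|\widehat u-\bar u_n\|-r_n\xrightarrow{P}0,\qquad
\widehat\lambda-\lambda_n\xrightarrow{P}0
$$

*for all deterministic unit vectors $v_n$. Evaluate (1) at these parameters. Then $m_{F,n}$ is bounded, the eigenvalues of $\Sigma_n$ are eventually bounded away from zero and infinity, and $\widehat\Sigma-\Sigma_n\xrightarrow{P}0$. Moreover:*

*(a) The bounded Lipschitz distance between the distribution of $\sqrt n(\widetilde B-B_{\rm ext},\widetilde R-R_{\rm ext})^\top$ and $N_2(0,\Sigma_n)$ tends to zero.*

*(b) For $F\in\{B,R\}$,*

$$
\sqrt n(\widehat F-\widetilde F)=\Lambda_nm_{F,n}+o_P(1).
$$

The shift arises because $\nu_i$ varies with $\|\xi_i\|^2/p$, and $\operatorname{Cov}(\|\xi\|^2/p,\beta^\top\xi)=\Lambda_n/\sqrt p$. The resulting error has the same order as the standard error. Combining (a) and (b) gives

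$$
\mathbb P(F_{\rm ext}\in I_F)=\Phi(z-\vartheta_{F,n})-\Phi(-z-\vartheta_{F,n})+o(1),
\qquad \vartheta_{F,n}=\frac{\Lambda_nm_{F,n}}{\Sigma_{FF,n}^{1/2}}.
\tag{2}
$$

The leading term in (2) decreases strictly in $|\vartheta_{F,n}|$. Also, $|\Lambda_n|\le C\|\beta\|_1/\sqrt p\le C'(\|\beta\|_0/p)^{1/2}$, where $\|\beta\|_0$ counts nonzero entries. This proves the next statement.

**Corollary 1.** *Under (A1)–(A3), the coverage of $I_F$ tends to $1-\alpha$ if and only if $\Lambda_nm_{F,n}\to0$. This holds for both losses if the third moments vanish, if $\|\beta\|_1=o(\sqrt p)$, or, in particular, if $\|\beta\|_0=o(p)$.*

**Remark 1 (Restoring coverage).** Under (A1)–(A3), the intervals and Wald ellipse based on $\widehat\Sigma$ have nominal limiting coverage for every $\beta$ when centered at $(\widetilde B,\widetilde R)$. This requires the design matrix and one Hessian factorization, but no refit.

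## 4 Failure under dense skewed signals

### 4.1 The shift and a binary counterexample

Let $Z\sim N(0,1)$ and $\mathbb P(Y=1\mid Z)=s(\theta+\gamma Z)$. The threshold of Candès and Sur (2020) is $h(\theta,\gamma)=\inf_{b,t}\mathbb E\{D(b+tZ)-G\}_+^2$. It is positive and continuous (PL, Lemma S5), so

$$
\mathcal O=\{(\theta,\gamma,\kappa):\gamma>0,\ 0<\kappa<h(\theta,\gamma)\}
$$

is open and connected. With $V=b+tZ+rG$, the Gaussian state equations are

$$
\mathbb Eq=\mathbb EZq=0,\qquad \lambda\mathbb E\omega=\kappa,\qquad \lambda^2\mathbb Eq^2=\kappa r^2 .
\tag{3}
$$

On $\mathcal O$ they have exactly one solution with $r,\lambda>0$ (PL, Theorem S8; the equations without an intercept are due to Sur and Candès, 2019). At this solution, define $\Sigma=\operatorname{Cov}(\ell)+\lambda aa^\top/J$ and

$$
m_F=-\frac{\lambda\,\mathbb E(Zg_F)}{\gamma\sqrt\kappa},\qquad
m_*=\frac{a_Rm_B-a_Bm_R}{a_B+a_R}.
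$$

Both $a_F$ are positive, because $q$ and $\ell_F'$ have the sign of $1-2Y$.

**Theorem 2.** *(a) Assume (A1) and (A2) with $k_0=0$ and $u_*=(\theta_n,\beta^\top)^\top$. Suppose $\|\beta\|_\infty\to0$ and $(\theta_n,\|\beta\|,\kappa_n)\to(\theta,\gamma,\kappa)\in\mathcal O$. Then (A3) holds for some $\delta>0$ and all large $n$, $\Sigma_n\to\Sigma$, and $m_{F,n}\to m_F$.*

*(b) The functions $m_B,m_R,m_*$ are real analytic on $\mathcal O$. The set $\mathcal O_1$ where all three are nonzero is open and has full Lebesgue measure in $\mathcal O$. For every $\theta$,*

$$
\lim_{\gamma\downarrow0}\lim_{\kappa\downarrow0}\frac{m_B}{\kappa^{1/2}}=-2s'(\theta)\{1-2s(\theta)\},\qquad
\lim_{\gamma\downarrow0}\lim_{\kappa\downarrow0}\frac{m_R}{\kappa^{3/2}}=-3\{1-2s(\theta)\}.
\tag{4}
$$

For the counterexample, fix $\varepsilon\in(0,1]$ and $\rho\in(0,1)$. Let the predictors be independent Bernoulli$(\rho)$ variables, and let $\xi$ be their standardization. Take intercept $\theta$, give $\lceil\varepsilon p\rceil$ coordinates the coefficient $\gamma/\lceil\varepsilon p\rceil^{1/2}$, and set the other coefficients to zero. Then

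$$
\Lambda_n\to\Lambda=\gamma\sqrt\varepsilon\,\frac{1-2\rho}{\sqrt{\rho(1-\rho)}} .
\tag{5}
$$

The limits $\Sigma$ and $m_F$ do not depend on $(\varepsilon,\rho)$, so (2) gives the following.

**Corollary 2.** *In this binary model, let $p/n\to\kappa$ with $(\theta,\gamma,\kappa)\in\mathcal O_1$. For every $\varepsilon\in(0,1]$ and $\rho\ne1/2$, both $I_B$ and $I_R$ have limiting coverage strictly below $1-\alpha$. These limits tend to zero as $\rho\downarrow0$.*

Thus the condition $\|\beta\|_0=o(p)$ in Corollary 1 cannot be replaced by $\|\beta\|_0\le\varepsilon p$ for any fixed $\varepsilon>0$.

**Remark 2 (Direction of the error).** Suppose $\theta<0$ and $\rho<1/2$, so that uncommon indicators raise the risk of an uncommon outcome. By (4), for small $\gamma$ and then small $\kappa$, both shifts are negative. The adjusted losses remain optimistic.

### 4.2 A lower bound for every common multiplier

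One might try to remove the shift by changing the equation for $\widehat\lambda$. The next theorem covers every such change, including choices that use the true realized losses.

**Theorem 3.** *Under the conditions of Theorem 2(a), suppose $\Lambda_n\to\Lambda$. Then*

$$
\sqrt n\,\inf_{l\in\mathbb R}\ \max_{F\in\{B,R\}}|\widehat F(l)-F_{\rm ext}|
\ \Rightarrow\ |\Lambda m_*+\sigma_*G|,\qquad
\sigma_*^2=\frac{\operatorname{Var}(a_R\ell_B-a_B\ell_R)}{(a_B+a_R)^2}.
$$

Fix a point of $\mathcal O_1$, a fraction $\varepsilon$ and any constant $C$. By (5), the limiting probability that every common multiplier misses at least one loss by more than $C/\sqrt n$ tends to one as $\rho\downarrow0$. The systematic part of the error is of order $(n\rho)^{-1/2}$, where $n\rho$ is the expected number of patients who have a given indicator. In the same models, the limiting distribution for ALO does not depend on $\rho$.

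## 5 Discussion

For independent sub-Gaussian coordinates, the bias of scalar score adjustment at the root-$n$ scale is governed by the index $\Lambda_n$. The zero-coefficient condition of PL can be relaxed to $o(p)$ nonzero coefficients, but not to any fixed fraction. Their covariance estimator needs no change.

All statements are asymptotic, and we report no simulations. In the binary example, $n$ tends to infinity before $\rho$ tends to zero, so we do not cover frequencies that decrease polynomially in $n$. Theorem 3 concerns one multiplier shared by both losses. It does not exclude other corrections computed from the fitted scores.

# Appendices

Section S1 bounds the effect of deleting observations. Section S2 proves existence and first-order limits, and Section S3 gives the normal approximation. Section S4 computes the shift and completes Theorem 1. Section S5 proves Theorems 2 and 3.

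## S1 Deletion bounds

### S1.1 Conventions and an auxiliary fit

Unmarked norms are Euclidean or operator norms. We write $A\prec a_n$, or $A=O_\prec(a_n)$, if $\|A\|_{L^k}\le C_{k,\epsilon}n^\epsilon a_n$ for all $k\ge1$ and $\epsilon>0$, uniformly in row and coordinate indices. These bounds multiply, and they are preserved by conditional expectations and by maxima over polynomially many indices. The operator $\mathbb E_i$ integrates over observation $i$.

Sub-Gaussian moment bounds and the Hanson–Wright inequality (Rudelson and Vershynin, 2013) give, for deterministic $v$ and $A$,

$$
\|v^\top x\|_{L^k}\le C_k\|v\|,\qquad
\|Ax\|_{L^k}+\|x^\top Ax-\operatorname{tr}A\|_{L^k}\le C_k\|A\|_F .
\tag{S1}
$$

By duality, every square-integrable $f=f(x,Y)$ satisfies

$$
\|\mathbb E(fx)\|+\|\mathbb E\{f(xx^\top-I)\}\|_F\le C\|f\|_{L^2}.
\tag{S2}
$$

We use Lemma S6 of PL, which concerns only the design. Under (A1), with $p/n$ in a compact subset of $(0,1/2)$, it gives $\epsilon_0>0$ and an event $\mathcal E$ of probability at least $1-Ce^{-cn}$ with two properties. The design matrix has norm at most $C\sqrt n$. Also, for each fixed $M$ there is $c_M>0$ such that

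$$
n^{-1}\sum_{j\notin S}s'(x_j^\top v)x_jx_j^\top\succeq c_MI
\qquad(\|v\|\le M+1,\ |S|\le\epsilon_0n).
$$

Following PL, we first bound the fit with a radial penalty. For a constant $M\ge1$ chosen in Lemma S3, let

$$
\mathcal L^{(S)}(v)=n^{-1}\sum_{j\notin S}\ell_R(Y_j,x_j^\top v)+(\|v\|^2-M^2)_+^5,\qquad H^{(S)}=\nabla^2\mathcal L^{(S)} .
$$

Its minimum-norm minimizer $u^{(S)}$ satisfies $\|u^{(S)}\|^2\le M^2+1$, by comparison with zero. Let $W^{(S)}=H^{(S)}(u^{(S)})^{-1}$ if this Hessian is at least $c_MI$, and let $W^{(S)}=0$ otherwise. Put $\tau^{(S)}=\operatorname{tr}W^{(S)}/n$. These quantities are bounded and depend only on the retained rows.

We omit $S$ when it is empty. We write $\Delta_iA=A-A^{(i)}$ for the change caused by deleting row $i$, and $V_i=x_i^\top u^{(i)}$. In the appendices, $\eta_i,q_i,d_i$ are computed from $u$, and $\nu_i=x_i^\top H^{(i)}(u)^{-1}x_i/n$ on $\mathcal E$, with $\nu_i=0$ otherwise. Lemma S3 shows that these agree with Section 2.2 with probability tending to one.

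All variables below have moments bounded by powers of $n$, so $\mathcal E^c$ does not affect $\prec$ bounds. We apply (S1) conditionally on retained rows, without conditioning on $\mathcal E$.

### S1.2 Deleting one or two observations

**Lemma S1.** *For $i\ne j$, and also after deleting any fixed number of other rows,*

$$
\Delta_iu=-q_{\tau^{(i)}}(Y_i,V_i)W^{(i)}x_i/n+O_\prec(n^{-1}),\qquad \Delta_i\Delta_ju\prec n^{-1},
\tag{S3}
$$

$$
\|\Delta_iW\|_F\prec1,\qquad \Delta_i\tau\prec n^{-1},\qquad Wx_i-\frac{W^{(i)}x_i}{1+d_i\nu_i}\prec1,
\tag{S4}
$$

$$
|\eta_i-T_\tau(Y_i,V_i)|+|\nu_i-\tau|\prec n^{-1/2}.
\tag{S5}
$$

*Proof.* **Step 1: The coefficient change.** We work on $\mathcal E$ and use a leave-one-out trial vector as in El Karoui (2018). Put $l_i=x_i^\top W^{(i)}x_i/n$ and $v=-q_{l_i}(Y_i,V_i)W^{(i)}x_i/n$. Then $\|v\|\le Cn^{-1/2}$, and (S1) gives

$$
\max_{j\ne i}|x_j^\top v|+|l_i-\tau^{(i)}|\prec n^{-1/2}.
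$$

At $u^{(i)}+v$, row $i$ has score $T_{l_i}(Y_i,V_i)$, so its gradient cancels $H^{(i)}(u^{(i)})v$. Hence

$$
\|\nabla\mathcal L(u^{(i)}+v)\|\le Cn^{-1/2}\Big\{\sum_{j\ne i}(x_j^\top v)^4\Big\}^{1/2}+C\|v\|^2\prec n^{-1}.
$$

Strong convexity on the ball of radius $M+1$ gives $\Delta_iu-v\prec n^{-1}$. The functions $q_l$ and $T_l$ are 1-Lipschitz in $l$ and in the score. We obtain the first part of (S3), together with

$$
\max_{j\ne i}|x_j^\top\Delta_iu|+|\eta_i-T_{\tau^{(i)}}(Y_i,V_i)|\prec n^{-1/2}.
$$

**Step 2: The Hessian change.** Let $\mathcal T_i=\nabla^3\mathcal L^{(i)}(u^{(i)})[\Delta_iu]$. The last bound and the design norm give, uniformly for $0\le t\le1$,

$$
\mathcal T_i\prec n^{-1/2},\qquad
H^{(i)}(u^{(i)}+t\Delta_iu)=H^{(i)}(u^{(i)})+t\mathcal T_i+O_\prec(n^{-1}).
\tag{S6}
$$

Thus $H^{(i)}(u)^{-1}=W^{(i)}-W^{(i)}\mathcal T_iW^{(i)}+O_\prec(n^{-1})$, and $\nu_i-l_i\prec n^{-1/2}$. By the Sherman–Morrison formula, $W$ differs from $H^{(i)}(u)^{-1}$ by a bounded matrix of rank one, and

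$$
Wx_i=H^{(i)}(u)^{-1}x_i/(1+d_i\nu_i).
\tag{S7}
$$

This proves the first and third parts of (S4).

The quantity $\operatorname{tr}(W^{(i)}\mathcal T_iW^{(i)})/n$ is a linear form in $\Delta_iu$ whose coefficients do not involve row $i$. At a unit vector $w$, this form is at most $C+Cn^{-1}\sum_{j\ne i}|x_j^\top w|\le C'$ in absolute value. By (S1) and the first part of (S3), its value at $\Delta_iu$ is $O_\prec(n^{-1})$. Therefore $\Delta_i\tau\prec n^{-1}$, and (S5) follows.

**Step 3: Two deletions.** Subtract the expansions of $\Delta_iu$ and $\Delta_iu^{(j)}$. By (S1), their residual factors differ by $O_\prec(n^{-1/2})$. By (S1) and (S4), $(W^{(i)}-W^{(ij)})x_i\prec1$. The difference is therefore $O_\prec(n^{-1})$. ∎

### S1.3 Averages of deleted quantities

Part (a) below rests on the covariance identity of Kumar et al. (2013).

**Lemma S2.** *(a) Let $f_i$ and $f_i^{(j)}$ be square-integrable random vectors with $\mathbb E_if_i=\mathbb E_if_i^{(j)}=0$, where $f_i^{(j)}$ does not involve row $j$. Then*

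$$
\mathbb E\Big\|\sum_if_i\Big\|^2\le\sum_i\mathbb E\|f_i\|^2+\sum_{i\ne j}\mathbb E\|f_i-f_i^{(j)}\|^2 .
$$

*(b) Let $f(x,Y;v,A)$ be vector-valued. Suppose that, for bounded $\|v\|$ and $\|A\|$, the map $(v,A)\mapsto f$ into $L^2$ is bounded and is Lipschitz for the norm $\|v\|+\|A\|_F/\sqrt n$, uniformly in $n$. Then*

$$
\|P_nf(x_i,Y_i;u^{(i)},W^{(i)})-\mathbb E_0f(x,Y;u,W)\|\xrightarrow{P}0 .
$$

*Proof.* For $i\ne j$, centering gives $\mathbb Ef_i^\top f_j=\mathbb E(f_i-f_i^{(j)})^\top(f_j-f_j^{(i)})$, which implies (a). For (b), center the $i$th summand by $\mathbb E_i$. By Lemma S1, one further deletion changes it by $O(n^{-1/2+\epsilon})$ in $L^2$, so its average vanishes by (a). The same Lipschitz bound compares each conditional mean with $\mathbb E_0f(x,Y;u,W)$. ∎

## S2 Existence of the fit and limiting scores

Define $\bar u_n=\mathbb Eu$, $r_n^2=\mathbb E\|u-\bar u_n\|^2$ and $\lambda_n=\mathbb E\tau$. It suffices to prove Theorem 1 along a further subsequence of any subsequence. We may therefore assume that $(\kappa_n,\Lambda_n,r_n,\lambda_n)\to(\kappa,\Lambda,r,\lambda)$ and $(x^\top u_*,x^\top\bar u_n)\Rightarrow(L,\bar L)$. All moments converge by (S1). The upper bound on the Hessian on $\mathcal E$ gives $\lambda>0$.

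Population expectations now refer to $\mathbb P(Y=1\mid L,\bar L)=\pi=s(L)$ and $V=\bar L+rG$. The quantities in (1) converge to their versions under this distribution, denoted by $\Sigma$ and $m_F$. Yaakoubi et al. (2026) describe test scores of this form for regularized fits under additional hypotheses.

**Lemma S3.** *The empirical distribution of $(Y_i,x_i^\top u_*,x_i^\top\bar u_n,V_i,\eta_i)$ converges in probability, with all moments, to that of $(Y,L,\bar L,V,T)$. The conditional distribution of $(Y,x^\top u_*,x^\top\bar u_n,x^\top u)$ converges likewise to that of $(Y,L,\bar L,V)$. If $M$ is large enough, then with probability tending to one, $u$ and all $u^{(i)}$ have norm less than $M$, and $u$ is the unique maximum likelihood estimator. Moreover, $r>0$ and*

$$
\mathbb E\{q\cdot(1,L,\bar L)\}=0,\qquad \lambda\mathbb E\omega=\kappa,\qquad \lambda^2\mathbb Eq^2=\kappa r^2 .
\tag{S8}
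$$

*Proof.* **Step 1: Concentration.** If a deterministic function $f$ has bounded gradient and Hessian on the ball of radius $M+1$, then $\Delta_if(u)\prec n^{-1}$ by (S1) and (S3). The $i$th Doob martingale difference of $f(u)$ has $L^k$ norm at most $2\|\Delta_if(u)\|_{L^k}$. Burkholder's inequality gives $f(u)-\mathbb Ef(u)\prec n^{-1/2}$, and the same argument applies to $\tau$. For $\widetilde u=u-\bar u_n$ and deterministic bounded $v$, we obtain

$$
|v^\top\widetilde u|+\|\widetilde u\|_\infty+\big|\|\widetilde u\|^2-r_n^2\big|+|\tau-\lambda_n|\prec n^{-1/2}.
\tag{S9}
$$

**Step 2: Score distributions.** Let $A$ be a deterministic matrix with bounded norm and a fixed number of rows, and let $A_k$ be its column that multiplies $\xi_k$. If $f$ has bounded first and second derivatives, Taylor expansion in $\xi_k$ gives

$$
\begin{aligned}
\mathbb E\{\xi_kf(Ax)\}&=A_k^\top\mathbb E\nabla f(Ax)+O(\|A_k\|^2),\\
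\mathbb E\{(\xi_k^2-1)f(Ax)\}&=\mu_kA_k^\top\mathbb E\nabla f(Ax)+O(\|A_k\|^2).
\end{aligned}
\tag{S10}
$$

Let $v$ be a fixed linear combination of $u_*$ and $\bar u_n$, and put $\varphi(t)=\mathbb E_0\exp\{\mathrm i\,x^\top(v+t\widetilde u)\}$. The first line of (S10) yields, for bounded $t$,

$$
\varphi'(t)=-(\widetilde u^\top v+t\|\widetilde u\|^2)\varphi(t)+O(\|\widetilde u\|_\infty).
$$

The error includes the finitely many coordinates belonging to $(1,U)$. By (S9), $\varphi(t)-\varphi(0)e^{-t^2r^2/2}\xrightarrow{P}0$. Together with (A2), this proves the conditional limit. Lemma S2(b) and (S5) give the empirical limit for bounded Lipschitz functions. The moment bounds in (S1) extend both limits to continuous functions of polynomial growth.

**Step 3: Equations with the penalty.** The penalty has gradient $\chi_nu$ at $u$, where $\chi_n=10(\|u\|^2-M^2)_+^4$. Its Hessian is $\chi_nI$ plus a bounded matrix of rank one. By (S9), $\|u\|\xrightarrow{P}N_0:=\|V\|_{L^2}$, so $\chi_n$ converges in probability to a constant $\chi\ge0$.

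Multiplying $P_nq_ix_i+\chi_nu=0$ by $\widetilde u$ gives $\mathbb E\{q(T-\bar L)\}+\chi r^2=0$. Since $T-\bar L=rG-\lambda q$ and $\mathbb E(Gq)=r\mathbb E\omega$, we have $r^2(\mathbb E\omega+\chi)=\lambda\mathbb Eq^2$. Next, $\operatorname{tr}\{WH(u)\}=p+1$ on $\mathcal E$, so (S5) and (S7) give $\lambda(\mathbb E\omega+\chi)=\kappa$. Hence $\lambda^2\mathbb Eq^2=\kappa r^2$. Because $q$ never vanishes, $r>0$.

**Step 4: Removing the penalty.** The constants in this step do not depend on $M$. Both labels have conditional probability at least $s(-|L|)$. Hölder's inequality gives

$$
\mathbb EV^2\le[\mathbb E\{V^2s(-|L|)\}]^{1/2}\,\|V\|_{L^4}\,[\mathbb E\{s(-|L|)^{-2}\}]^{1/4}.
$$

The last factor is bounded and $\|V\|_{L^4}\le CN_0$, so

$$
N:=\|(-DV)_+\|_{L^2}\ge cN_0 .
\tag{S11}
$$

The variable $DG$ is standard normal and independent of $(x,Y)$. Taking $v=-\bar u_n/r_n$ in (A3) therefore gives $N^2\ge r^2(\kappa+\delta)$.

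On the other hand, $-DV=-DT+\lambda|q|$. Thus $(-DT)_+\le|V|$. Comparison of the fitted loss with its value at zero gives $\mathbb E(-DT)_+\le\mathbb E\ell_R(Y,T)\le\log2$. Interpolating between $L^1$ and $L^4$, we obtain

$$
N\le\lambda\|q\|_{L^2}+\|(-DT)_+\|_{L^1}^{1/3}\|V\|_{L^4}^{2/3}\le r\sqrt\kappa+CN_0^{2/3}.
$$

Consequently, $c[1-\{\kappa/(\kappa+\delta)\}^{1/2}]N_0\le CN_0^{2/3}$. Since $\kappa\le1/2$, this gives $N_0\le C_0$, with $C_0$ independent of $M$ and of the subsequence.

Take $M=C_0+1$. As $\max_i\|\Delta_iu\|\xrightarrow{P}0$, the penalty vanishes near $u$ and every $u^{(i)}$ with probability tending to one. Convexity and positive curvature identify $u$ with the unique unpenalized fit, and $\chi=0$. Multiplying the score equation by the intercept direction, $u_*$ and $\bar u_n$ completes (S8). ∎

**Lemma S4.** *We have $\operatorname{tr}W^2/n\xrightarrow{P}\lambda/J$ and $n^{-1}\sum_k(W_{kk}-\lambda/\kappa)^2\xrightarrow{P}0$.*

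*Proof.* With probability tending to one, $I=P_nd_i(Wx_i)x_i^\top$. Multiply by $W$ and take traces. By (S1), (S4) and (S5),

$$
\tau=P_nd_i\|Wx_i\|^2/n=\{J+o_P(1)\}\operatorname{tr}W^2/n+o_P(1).
$$

This proves the first limit.

For the second, take the diagonal of the same identity. It reads $\mathbf 1=P_nd_i\,x_i\odot Wx_i$, where $\odot$ is the entrywise product. By (S1), $\|x_i\|_\infty\prec1$ and $\|x\odot Ax\|_{L^4}\le C\|A\|_F$. Equations (S4) and (S5), followed by Lemma S2(b) for $n^{-1/2}\omega(Y,x^\top v)\,x\odot Ax$, give

$$
\big\|\mathbf 1-\operatorname{diag}\big[W\,\mathbb E_0\{\omega(Y,x^\top u)xx^\top\}\big]\big\|=o_P(\sqrt n).
$$

By (S2), this diagonal differs from $\mathbb E_0\{\omega(Y,x^\top u)\}\operatorname{diag}W$ by a bounded vector. The scalar factor tends to $\mathbb E\omega=\kappa/\lambda$. ∎

## S3 Normal approximation for leave-one-out losses

We use the characteristic-function form of Stein's method (Tikhomirov, 1980). Austern and Zhou (2020) applied Stein's method to cross-validation under stronger stability conditions.

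**Lemma S5.** $\sqrt n\{P_n\ell(Y_i,V_i)-\mathbb E_0\ell(Y,x^\top u)\}\Rightarrow N_2(0,\Sigma)$.

*Proof.* **Step 1: Reduction to two observations.** Fix $c\in\mathbb R^2$. Put $\ell_c=c^\top\ell$, $\mathcal R(v)=\mathbb E_0\ell_c(Y,x^\top v)$ and

$$
f_i=\ell_c(Y_i,V_i)-\mathcal R(u^{(i)}),\qquad Q=n^{-1/2}\sum_if_i .
$$

As in Step 1 of Lemma S3, $\Delta_i\mathcal R(u)\prec n^{-1}$. It suffices to show that $Q\Rightarrow N(0,\sigma^2)$, where $\sigma^2=c^\top\Sigma c$.

The first two derivatives of $\ell_c$ are bounded. Hence (S1) and (S3) give $\Delta_jf_i\prec n^{-1/2}$ and $\Delta_j\Delta_{j'}f_i\prec n^{-1}$ for distinct $i,j,j'$. Let $Q^{(1)}$ be the statistic recomputed without row 1 and without its summand. By Lemma S2(a),

$$
\sqrt n(Q-Q^{(1)})=f_1+\sum_{i>1}\Delta_1f_i
$$

has second moment $O(n^\epsilon)$ for every $\epsilon>0$. The same holds for $\sqrt n(Q^{(1)}-Q^{(12)})$.

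Exchangeability, $\mathbb E_1f_1=0$ and Taylor expansion now give, uniformly for bounded $t$,

$$
\mathbb E(Qe^{\mathrm itQ})=\sqrt n\,\mathbb E\{f_1(e^{\mathrm itQ}-e^{\mathrm itQ^{(1)}})\}
=\mathrm it\,\mathbb E(\mathcal Ve^{\mathrm itQ^{(1)}})+o(1),
\tag{S12}
$$

where $\mathcal V=\mathbb E_1\{f_1^2+(n-1)f_1\Delta_1f_2\}$. Indeed, the remainder is at most $C\sqrt n\,\mathbb E\{|f_1|(Q-Q^{(1)})^2\}$. It vanishes on splitting according to $|f_1|\le n^{1/8}$, since $f_1$ has bounded moments of every order.

**Step 2: The variance term.** Write $u^\circ,W^\circ,\tau^\circ$ for the quantities without rows 1 and 2. For $i=1,2$, let $q_i^\circ=q_{\tau^\circ}(Y_i,x_i^\top u^\circ)$ and $\ell_i^\circ=\ell_c'(Y_i,x_i^\top u^\circ)$. By (S1) and (S3),

$$
\Delta_1f_2=-\ell_2^\circ q_1^\circ\,x_2^\top W^\circ x_1/n+O_\prec(n^{-1}),
$$

and symmetrically for $\Delta_2f_1$. Split $f_1=f_1^{(2)}+\Delta_2f_1$. By (S1) and (S2), the first piece satisfies

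$$
\mathbb E_1(f_1^{(2)}\Delta_1f_2)=-\ell_2^\circ x_2^\top W^\circ\mathbb E_1(f_1^{(2)}q_1^\circ x_1)/n+O_\prec(n^{-1})\prec n^{-1}.
$$

Its $\mathbb E_2$ integral is exactly zero, because $\mathbb E_2\Delta_1f_2=0$. The second piece is also $O_\prec(n^{-1})$, so $\mathcal V\prec1$. With $A=\mathbb E_1(\ell_1^\circ q_1^\circ x_1x_1^\top)$, we obtain

$$
\mathbb E_2\mathcal V=\mathbb E_1(f_1^{(2)})^2+\operatorname{tr}(AW^\circ AW^\circ)/n+O_\prec(n^{-1/2}).
$$

By (S2), $A$ differs from $\mathbb E_1(\ell_1^\circ q_1^\circ)I$ by a matrix of bounded Frobenius norm. The two leading terms are therefore bounded. By Lemmas S1, S3 and S4, their sum converges in probability to $\operatorname{Var}(\ell_c)+(c^\top a)^2\lambda/J=\sigma^2$. Hence $\mathbb E_2\mathcal V\to\sigma^2$ in $L^1$.

**Step 3: Conclusion.** Since $\mathcal V\prec1$, we may replace $Q^{(1)}$ by $Q^{(12)}$ in (S12) and then integrate over row 2. For $\varphi_n(t)=\mathbb Ee^{\mathrm itQ}$, this gives $\varphi_n'(t)=-t\sigma^2\varphi_n(t)+o(1)$ locally uniformly. Thus $\varphi_n(t)\to e^{-\sigma^2t^2/2}$. ∎

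## S4 Leverage and the third-moment shift

### S4.1 Expansion of the multipliers

Define $\zeta_i=(x_i^\top W^{(i)}x_i-\operatorname{tr}W^{(i)})/\sqrt n$. By (S1), $\mathbb E\zeta_i^2\le C$.

**Lemma S6.** $P_n|\nu_i-\tau-\zeta_i/\sqrt n|+P_n|V_i-\eta_i-\nu_iq_i|=o_P(n^{-1/2})$.

*Proof.* **Step 1: A cubic remainder.** We may restrict to $\mathcal E$ and the event that the penalty vanishes near every $u^{(i)}$. Let $\bar H_i=\int_0^1H^{(i)}(u^{(i)}+t\Delta_iu)\,dt$. The two score equations give $\bar H_i\Delta_iu=-q_ix_i/n$, so

$$
V_i=\eta_i+q_ix_i^\top\bar H_i^{-1}x_i/n .
$$

By (S6), both $x_i^\top\bar H_i^{-1}x_i/n$ and $\nu_i$ differ from $\tau^{(i)}+\zeta_i/\sqrt n$ by at most $|x_i^\top W^{(i)}\mathcal T_iW^{(i)}x_i|/n+O_\prec(n^{-1})$.

Fix $i$, and for $j\ne i$ put $v_j=W^{(i)}x_j/\sqrt n$ and $c_j=s''(x_j^\top u^{(i)})$. The last quadratic form, divided by $n$, equals $n^{-1}\sum_{j\ne i}c_j(x_j^\top\Delta_iu)(v_j^\top x_i)^2$. Substitute (S3). The design norm and $\max_j|v_j^\top x_i|\prec1$ show that the remainder in (S3) contributes $O_\prec(n^{-1})$. It remains to bound

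$$
C_i=n^{-3/2}\sum_{j\ne i}c_j(v_j^\top x_i)^3 .
$$

**Step 2: Its second moment.** For deterministic vectors $v,w$ of bounded norm,

$$
|\mathbb E\{(v^\top x)^3(w^\top x)^3\}|\le C(|v^\top w|+\|v\|_\infty+\|w\|_\infty).
$$

To see this, remove the coordinates $(1,U)$ at cost $C(\|v\|_\infty+\|w\|_\infty)$ and expand the remaining moment in joint cumulants. A cumulant of order at least three is $O(\|v\|_\infty+\|w\|_\infty)$. Every pairing of the six factors contains a mixed pair.

Condition on the retained rows, on the event that their design has norm at most $C\sqrt n$. The Gram matrix of the $v_j$ is then bounded in operator norm, so $\sum_{j,j'}|v_j^\top v_{j'}|\le Cn^{3/2}$. The last part of (S4), applied without row $i$, and (S1) give $\|v_j\|_\infty\prec n^{-1/2}$. Hence $\mathbb E_iC_i^2\prec n^{-3/2}$, and $P_n|C_i|=o_P(n^{-1/2})$. Finally, $\Delta_i\tau\prec n^{-1}$. ∎

### S4.2 Correlation with the signal

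**Lemma S7.** *If $g(y,v)$ is bounded with three bounded continuous derivatives in $v$, then*

$$
P_n\zeta_ig(Y_i,V_i)\xrightarrow{P}\frac{\lambda\Lambda}{\sqrt\kappa}
\left[\mathbb E\{(Y-\pi)g\}-\frac{\mathbb E\{(Y-\pi)q\}}{\mathbb E\omega}\mathbb Eg'\right].
$$

*Proof.* **Step 1: Reduction to the diagonal.** Let $A$ have rows $u_*^\top$ and $u^\top$. Its columns for $\xi$ are $A_k=(\beta_k,w_k)^\top$, where $w$ is the corresponding block of $u$. Put $f_g(l,v)=s(l)g(1,v)+\{1-s(l)\}g(0,v)$. By Lemma S2(b), the average in the statement is $\Psi+o_P(1)$, where

$$
\Psi=n^{-1/2}\mathbb E_0\{(x^\top Wx-\operatorname{tr}W)f_g(Ax)\}.
$$

The rows and columns of $W$ belonging to $(1,U)$ have bounded Frobenius norm, and they contribute $O(n^{-1/2})$ by (S1). For $k\ne k'$, take the mixed difference of $f_g(Ax)$ in $\xi_k$ and $\xi_{k'}$, and use the bound on the third derivatives. This gives

$$
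\mathbb E_0\{\xi_k\xi_{k'}f_g(Ax)\}=A_k^\top\mathbb E_0\{\nabla^2f_g(Ax)\}A_{k'}
+O\{\|A_k\|\|A_{k'}\|(\|A_k\|+\|A_{k'}\|)\}.
$$

After multiplication by $W_{kk'}$, the leading terms sum to $O(\|W\|\|A\|_F^2)$. By Cauchy–Schwarz within each row of $W$, the remainders sum to $O(\|W\|\|A\|_F^3)$. Both are bounded. Applying the second line of (S10) to the diagonal, and then Lemma S4, we obtain

$$
\Psi=n^{-1/2}\sum_kW_{kk}\mu_kA_k^\top\mathbb E_0\nabla f_g(Ax)+O(n^{-1/2})
=\frac\lambda{\sqrt\kappa}(\Lambda,\widehat\Lambda)\,\mathbb E_0\nabla f_g(Ax)+o_P(1),
$$

where $\widehat\Lambda=p^{-1/2}\sum_k\mu_kw_k$ is bounded. By Lemma S3, $\mathbb E_0\nabla f_g(Ax)\xrightarrow{P}(\mathbb E\{(Y-\pi)g\},\mathbb Eg')^\top$.

**Step 2: The fitted coefficient in the skewness direction.** Let $v$ have entries $\mu_k/\sqrt p$ on the $\xi$ coordinates and zeros elsewhere. With probability tending to one, the score equation gives $P_nq_iv^\top x_i=0$. By (S5) and Lemma S2(b), $\mathbb E_0\{v^\top x\,f_q(Ax)\}\xrightarrow{P}0$. Since $\|v\|_\infty=O(n^{-1/2})$, the first line of (S10) turns this into

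$$
\Lambda\,\mathbb E\{(Y-\pi)q\}+\widehat\Lambda\,\mathbb E\omega\xrightarrow{P}0 .
$$

Substitution in Step 1 proves the lemma. ∎

### S4.3 Proof of Theorem 1

**Step 1: Consistency and part (a).** Existence and the limits for $\widehat u$ follow from Lemma S3 and (S9). For each $l>0$, $P_n\{ld_i/(1+ld_i)\}$ converges to $\mathbb E\{ld/(1+ld)\}$. This limit increases strictly in $l$ and equals $\kappa$ at $\lambda$, so $\widehat\lambda\xrightarrow{P}\lambda$. Lemma S3 then gives $\widehat\Sigma\xrightarrow{P}\Sigma$.

Given $Y=0$, the variable $V$ has a positive density because $r>0$. The functions $1$, $s(v)^2$ and $\log(1+e^v)$ are linearly independent, so $\Sigma\succ0$. The losses are Lipschitz, and part (a) follows from Lemmas S5 and S6.

**Step 2: An exact comparison.** On $\mathcal E$ with the penalty inactive, (S7) and $\operatorname{tr}\{WH(u)\}=p+1$ give $P_n\{\nu_id_i/(1+\nu_id_i)\}=\kappa_n+1/n$. Subtracting this from the equation for $\widehat\lambda$ yields

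$$
P_n\{(\widehat\lambda-\nu_i)\psi_i\}=-\frac1n,\qquad \psi_i=\frac{d_i}{(1+\widehat\lambda d_i)(1+\nu_id_i)}.
$$

Also, $\widehat F-\widetilde F=P_n\{(\widehat\lambda-\nu_i)a_{F,i}\}$, where

$$
a_{F,i}=q_i\int_0^1\ell_F'\big(Y_i,\eta_i+\{\nu_i+t(\widehat\lambda-\nu_i)\}q_i\big)\,dt .
$$

Eliminating $\widehat\lambda-\tau$ gives

$$
\widehat F-\widetilde F=-P_n\left[(\nu_i-\tau)\Big\{a_{F,i}-\frac{P_na_{F,i}}{P_n\psi_i}\psi_i\Big\}\right]-\frac{P_na_{F,i}}{nP_n\psi_i}.
$$

**Step 3: The limit.** By (S5) and Step 1, the expression in braces equals $g_F(Y_i,V_i)+o_P(1)$, uniformly in $i$. The function $g_F$ and all its derivatives are bounded. Since $P_n|\zeta_i|=O_P(1)$, Lemmas S6 and S7 give

$$
\sqrt n(\widehat F-\widetilde F)=-P_n\zeta_ig_F(Y_i,V_i)+o_P(1)\xrightarrow{P}\Lambda m_F .
$$

Every subsequence has a further subsequence along which these conclusions hold. This gives the statements at the finite-$n$ parameters. ∎

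## S5 Dense signals and the lower bound

### S5.1 Proof of Theorem 2(a)

**Step 1: Projection on the signal.** Let $e=\beta/\|\beta\|$. By the Lindeberg theorem, $e^\top\xi\Rightarrow Z$. For bounded deterministic $v_n$, write $x^\top v_n=b_n+t_ne^\top\xi+w_n^\top\xi$ with $w_n\perp e$. Along a subsequence, $(e^\top\xi,x^\top v_n)$ converges with all moments to $(Z,b+tZ+L_\perp)$. For $f$ with bounded first and second derivatives, (S10) gives

$$
\mathbb E\{w_n^\top\xi\,f(e^\top\xi)\}=O\Big(\sum_k|w_{n,k}|e_k^2\Big)=O(\|e\|_\infty)\to0 .
$$

Thus $\mathbb E(L_\perp\mid Z)=0$. The limiting label depends on $(Z,L_\perp)$ only through $Z$, so

$$
\mathbb E(L_\perp\mid Z,Y,G)=0 .
\tag{S13}
$$

**Step 2: The threshold.** The argument for (S11) gives $\|(Dx^\top v-G)_+\|_{L^2}\ge c\|v\|-1$. Hence the minimizers defining $h_n$ are bounded. Applying Step 1 to them, (S13) and Jensen's inequality give $\liminf h_n\ge h(\theta,\gamma)$. This proves (A3).

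**Step 3: The state.** Apply Step 1 to $\bar u_n$, so that $\bar L=b+tZ+L_\perp$. The variables $Z$ and $L_\perp$ are linear combinations of $1,L,\bar L$. By (S8) and (S13),

$$
\mathbb E[\{q(Y,V)-q(Y,V-L_\perp)\}L_\perp]=0 .
$$

Since $q$ increases strictly in the score, $L_\perp=0$. Thus (S8) becomes (3), and uniqueness identifies every subsequential limit. Gaussian integration by parts gives

$$
\mathbb E(Zg)=\gamma\,\mathbb E\{(Y-\pi)g\}+t\,\mathbb Eg' .
$$

Taking $g=q$ shows that $-\mathbb E\{(Y-\pi)q\}/\mathbb E\omega=t/\gamma$. Taking $g=g_F$ then reduces (1) to $m_F$. ∎

### S5.2 Proof of Theorem 2(b)

**Step 1: Analyticity.** Put $L=\theta+\gamma Z$, and let $\phi$ be the standard normal density. The joint density of $(Y,L,T)$ at $(y,l,v)$ is

$$
\frac{s\{(2y-1)l\}\{1+\lambda s'(v)\}}{\gamma r}\,
\phi\Big(\frac{l-\theta}\gamma\Big)\,
\phi\Big(\frac{v+\lambda\{s(v)-y\}-b-t(l-\theta)/\gamma}r\Big).
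$$

Multiply this density by any integrand in (3), $a_F$, $J$ or $\mathbb E(Zg_F)$. The product extends holomorphically to a complex neighborhood of $(\theta,\gamma,b,t,r,\lambda)$, where it is bounded by $Ce^{-c(l^2+v^2)}$. All these expectations are therefore analytic.

The Jacobian of (3) is nonsingular, by the curvature calculation of PL, which we recall. Write the third equation as $\mathbb E(Gq)=\kappa r/\lambda$. For a kernel direction $(\dot b,\dot t,\dot r,\dot\lambda)$, put

$$
\varsigma=\dot r/r-\dot\lambda/\lambda,\qquad \Xi=\dot b+\dot tZ+\dot rG-\lambda\dot rq/r .
$$

Then $\dot q=\omega(\Xi+\lambda\varsigma q)$. The linearized equations give $\mathbb E(\Xi\dot q)=0$ and $\mathbb E(q\dot q)=\varsigma\mathbb Eq^2$. Together these imply

$$
\mathbb E(\omega\Xi^2)+\lambda\varsigma^2\mathbb E\{q^2(1-\lambda\omega)\}=0 .
$$

Hence $\Xi=0$ and $\varsigma=0$. As $\partial_G\Xi=\dot r(1-\lambda\omega)$, the direction is zero. The analytic implicit function theorem now shows that $m_B,m_R,m_*$ are analytic on $\mathcal O$.

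**Step 2: Small dimension ratios.** Fix $(\theta,\gamma)$, and put $d_0=s'(L)$ and $c_0=1-2s(L)$. Then $s''(L)=d_0c_0$, $s'''(L)=d_0(1-6d_0)$ and $c_0^2=1-4d_0$.

Substitute $\kappa=\epsilon^2$, $\lambda=\epsilon^2\lambda_1$ and $r=\epsilon r_1$. The last two equations in (3) become $\lambda_1\mathbb E\omega=1$ and $\lambda_1^2\mathbb Eq^2=r_1^2$. At $\epsilon=0$, the system has the solution $(b,t)=(\theta,\gamma)$, $\lambda_1=r_1^2=1/\mathbb Ed_0$, with an invertible block-triangular Jacobian. The nearby solution is smooth in $\epsilon$, and it is even by the symmetry of $G$. Therefore

$$
|b-\theta|+|t-\gamma|=O(\kappa),\qquad \lambda=\kappa/\mathbb Ed_0+O(\kappa^2),\qquad r^2=\lambda+O(\kappa^2).
$$

Let $A=b+tZ-L$. Uniformly in $(Y,V)$, we have

$$
\begin{aligned}
q&=\{s(V)-Y\}\{1-\lambda s'(V)\}+O(\lambda^2),\\
\psi&=s'(V)-\lambda\{s(V)-Y\}s''(V)-2\lambda s'(V)^2+O(\lambda^2).
\end{aligned}
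$$

Expand $V=L+A+rG$ around $L$. Up to $O(\kappa^{3/2})$ times a polynomial in $|Z|$, this gives

$$
\begin{aligned}
\mathbb E(q\mid Z)&=d_0(A+\lambda c_0/2),\\
\mathbb E(q\ell_R'\mid Z)&=d_0+\lambda d_0^2-\lambda d_0^2=d_0,\\
\mathbb E(\psi\mid Z)&=d_0\{1+Ac_0+\lambda(1-6d_0)/2-2\lambda d_0\}.
\end{aligned}
$$

Let $\operatorname{Cov}_*$ denote covariance under the distribution of $Z$ reweighted by $d_0$. Let $\Pi$ be the projection on $\operatorname{span}(1,Z)$ under that distribution. The first two equations in (3) give $A=-\lambda\Pi c_0/2+o(\kappa)$. Hence

$$
\mathbb E(\psi\mid Z)=d_0(1-\lambda\Upsilon)+o(\kappa),\qquad \Upsilon=5d_0-\tfrac12+\tfrac12c_0\Pi c_0 ,
$$

with remainders in $L^2$. It follows that $\mathbb E(Zg_R)=\lambda(\mathbb Ed_0)\operatorname{Cov}_*(Z,\Upsilon)+o(\kappa)$. For Brier loss, $\mathbb E(q\ell_B'\mid Z)\to2d_0^2$, so $\mathbb E(Zg_B)\to2(\mathbb Ed_0)\operatorname{Cov}_*(Z,d_0)$. As $\kappa\downarrow0$, we obtain

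$$
\frac{m_B}{\kappa^{1/2}}\to-\frac{2\operatorname{Cov}_*(Z,d_0)}\gamma,\qquad
\frac{m_R}{\kappa^{3/2}}\to-\frac{\operatorname{Cov}_*(Z,\Upsilon)}{\gamma\,\mathbb Ed_0}.
$$

**Step 3: Weak signals and continuation.** As $\gamma\downarrow0$, $c_0$ is affine in $Z$ up to $O(\gamma^2)$ in $L^2$. Thus $\Pi c_0=c_0+O(\gamma^2)$ and $\Upsilon=3d_0+O(\gamma^2)$. Since $\operatorname{Cov}_*(Z,d_0)/\gamma\to s''(\theta)$, we obtain (4).

For $\theta\ne0$, small $\gamma$ and then small $\kappa$, both $m_B$ and $m_R$ are nonzero. So is $m_*$, because $m_R/m_B\to0$, $a_R\to\mathbb Ed_0>0$ and $a_B$ is bounded. A real analytic function on a connected open set either vanishes identically or has a zero set of Lebesgue measure zero. This proves the statement about $\mathcal O_1$. ∎

### S5.3 Proof of Theorem 3

Let $E_F=\sqrt n(\widehat F-F_{\rm ext})$. By Theorems 1 and 2, $(E_B,E_R)^\top\Rightarrow N_2(\Lambda(m_B,m_R)^\top,\Sigma)$. The function $\widehat F(l)$ increases strictly on $\mathbb R$, because $q_i\ell_F'(Y_i,v)>0$ for every $v$. Its second derivative is bounded, and its derivative at $\widehat\lambda$ converges to $a_F$. Uniformly for bounded $t$,

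$$
\sqrt n\{\widehat F(\widehat\lambda+t/\sqrt n)-F_{\rm ext}\}=E_F+ta_F+o_P(1).
$$

For large fixed $t_0$, with limiting probability close to one, both errors are positive at $t_0$ and negative at $-t_0$. Monotonicity then confines the infimum over $l$ to $|t|\le t_0$. The scaled infimum therefore equals

$$
\min_t\max_F|E_F+ta_F|+o_P(1)=\frac{|a_RE_B-a_BE_R|}{a_B+a_R}+o_P(1).
$$

For the last equality, $a_R(E_B+ta_B)-a_B(E_R+ta_R)$ does not depend on $t$, which gives the lower bound. It is attained when the two errors sum to zero. The vector $(a_R,-a_B)$ is orthogonal to $a$, so the rank-one part of $\Sigma$ does not contribute. The normalized contrast thus has limiting distribution $N(\Lambda m_*,\sigma_*^2)$. ∎
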